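# Optimal Coresets for Constrained $\ell_p$ Regression and Its M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained regression minimizes $\sum_{i=1}^n\mathrm{lip}(|a_i^Tx-b_i|)$ over the unit vectors $x\in\mathbb R^d$, for a given loss $\mathrm{lip}$. An $\varepsilon$-coreset is a weighted subset of the rows that preserves this sum up to a factor of $1\pm\varepsilon$ at every unit vector. Jubran, Cohn and Feldman obtain their near-linear time and streaming algorithms from coresets of $O(\varepsilon^{-2})$ rows.

We determine the optimal size, up to a constant factor, in every constant dimension $d\ge2$. For the loss $t^p$, where $p>0$ is not an even integer, it is $\Theta(\min\{n,\varepsilon^{-2(d-1)/(d+2p)}\})$. This is polynomially smaller than what is possible without the constraint. For the truncated loss $\min\{t,T\}$, Tukey's biweight and similar bounded M-estimators, it is
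$$\Theta\big(N\log(1+n/N)\big),\qquad N=\varepsilon^{-2(d-1)/d}.$$
The lower bounds also hold for the number of bits in any data structure.

## 1 Introduction

Let $A=(a_1\mid\cdots\mid a_n)^T\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. The *constrained $\ell_p$ regression* problem of Jubran, Cohn and Feldman (2019) is
$$\min_{\|x\|_2=1}\ \sum_{i=1}^n|a_i^Tx-b_i|^p. \tag{1}$$
A single corrupted row can dominate (1). They therefore also consider M-estimators, in particular
$$\min_{\|x\|_2=1}\ \sum_{i=1}^n\min\{|a_i^Tx-b_i|,\,T\} \tag{2}$$
for a threshold $T>0$. Their approximation algorithm takes $n^{O(d)}$ time. To make it fast, and to support streams, they run it on a coreset. The coreset size thus controls both the memory and the cost of the final search.

Their coreset makes no real use of the constraint. The unit sphere has only $d-1$ degrees of freedom, so smaller coresets might exist. On the other hand, the sphere affinely spans $\mathbb R^d$, so no coordinate of the rows can be eliminated. We show that the number of degrees of freedom is what determines the exponent of $1/\varepsilon$.

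Problem (2) raises a second question. Table 1 of Jubran et al. derives its running time from their Theorem 8.1, which gives a coreset of size independent of $n$ but treats only powers. No such coreset exists for (2). We show that each doubling of $n$ costs, up to a constant, another $\varepsilon^{-2(d-1)/d}$ rows.

## 2 Related Work

**Powers in constant dimension.** For $b=0$ the constraint in (1) is irrelevant to coresets, and the question is one of embedding a $d$-dimensional subspace into $\ell_p^N$. For $p=1$, Bourgain, Lindenstrauss and Milman (1989) proved the lower bound $\Omega(\varepsilon^{-2(d-1)/(d+2)})$. It was matched by Matoušek (1996) and, in the remaining dimensions, by Siegel (2023). Li, Lin and Woodruff (2023) proved a lower bound of $\Omega(\varepsilon^{-2(d-1)/(d+2p)})$ bits for every $p\ge1$ that is not an even integer. They matched its exponent for integer $p$, and Li (2026) did so for non-integer $p$.

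For general $b$, these results apply to the $d+1$ columns of $(A\mid b)$ and give the exponent $2d/(d+1+2p)$. That exponent is optimal for unconstrained regression. We know of no better upper bound for (1).

**M-estimators.** Clarkson, Wang and Woodruff (2019) reduce Tukey regression to $\mathrm{poly}(d\log n/\varepsilon)$ rows. Jambulapati, Lee, Liu and Sidford (2024) give Tukey sparsifiers with $\varepsilon^{-2}d^{1+o(1)}\log^4n$ rows on a restricted range of queries. Musco, Musco, Woodruff and Yasuda (2022) show that the worst-case total sensitivity of the Tukey loss is $\Theta(d\log n)$, so some logarithmic dependence on $n$ is expected. We know of no earlier bound for these losses with an exponent of $1/\varepsilon$ below $2$, and of no tight joint bound in $n$ and $\varepsilon$.

**Techniques.** Repeated partial coloring along a chain of nets is due to Matoušek (1995, 1996). Siegel (2023) extended it to unequal weights and higher-order Taylor expansions. Peeling the input into layers follows Varadarajan and Xiao (2012). Our basic lower bound uses test functions in the tradition of Roth and Beck; see Matoušek (1999). The exponent $2(d-1)/d$ is that of $\varepsilon$-approximations for halfspaces in $\mathbb R^{d-1}$ (Alexander, 1990; Matoušek, 1995).

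## 3 Paper Overview

Section 4 states the results, and Section 5 collects definitions and known tools. Section 6 constructs the coresets, and Section 7 constructs inputs that need coresets of the same size. Section 8 lists open problems. The longer proofs are in the appendix.

## 4 Our Contribution

Fix $d\ge2$ and the loss. Let $\mathrm{size}(n,\varepsilon)$ be the least $s$ such that every input of $n$ rows has an $\varepsilon$-coreset of at most $s$ rows. For $p\ge0$ put
$$N_p=\varepsilon^{-2(d-1)/(d+2p)}.$$
The results hold for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$. Here $\varepsilon_0$ and all hidden constants depend only on $d$ and the loss.

**Constrained $\ell_p$ regression.** The constraint saves exactly one dimension.

**Theorem 4.1.** *If $\mathrm{lip}(t)=t^p$, where $p>0$ is not an even integer, then $\mathrm{size}(n,\varepsilon)=\Theta(\min\{n,N_p\})$.*

The new part is the upper bound for arbitrary $b$. For $p=1$ it lowers the exponent from $4/5$ to $1/2$ when $d=2$, and from $1$ to $4/5$ when $d=3$. The exponent of the lower bound was known for $p\ge1$; we obtain it for all $p>0$ on the way to the next theorem. For even $p$, Carathéodory's theorem gives exact coresets of constant size.

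**M-estimators.** Both bounds in the next theorem are new.

**Theorem 4.2.** *If $\mathrm{lip}$ is a bounded M-estimator (Definition 5.2), such as the loss in (2), then*
$$\mathrm{size}(n,\varepsilon)=\Theta\big(N_0\log(1+n/N_0)\big).$$

**Data structures.** The same lower bounds hold in bits for any summary that answers all unit queries; see Corollary 7.5.

| Loss | Earlier upper bound | Optimal size |
|---|---|---|
| $t^p$, $p$ not even | $\tilde O(\varepsilon^{-2d/(d+1+2p)})$ for $p\ge1$ | $\Theta(\varepsilon^{-2(d-1)/(d+2p)})$ |
| Truncated, Tukey | $\varepsilon^{-2}\,\mathrm{polylog}\,n$ | $\Theta\big(\varepsilon^{-2(d-1)/d}\log(1+n\varepsilon^{2(d-1)/d})\big)$ |

**Table 1.** Coreset sizes on the unit sphere for constant $d$. The first row assumes $n\ge N_p$.

Entries are arbitrary real numbers, as in Jubran et al. Our bounds concern size, and we make no claim about construction time.

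## 5 Preliminaries

**Notation.** We write $D=d-1$, $[n]=\{1,\dots,n\}$, and $\mathbb S^{d-1}$ for the unit sphere. The norm $\|\cdot\|$ is Euclidean. The residual of row $i$ is $r_i(x)=a_i^Tx-b_i$, and we identify rows with affine functions. Put $\Lambda(t)=\mathrm{lip}(|t|)$ and
$$\mathrm{cost}_u(x)=\sum_iu_i\Lambda(r_i(x)),\qquad \mathrm{cost}=\mathrm{cost}_{(1,\dots,1)}.$$

**Definition 5.1 (Coreset).** A vector $u\in[0,\infty)^n$ is an *$\varepsilon$-coreset* if $|\mathrm{cost}_u(x)-\mathrm{cost}(x)|\le\varepsilon\,\mathrm{cost}(x)$ for all $x\in\mathbb S^{d-1}$. Its size is its number of non-zero entries.

**Definition 5.2 (Bounded M-estimator).** A continuous non-decreasing function $\mathrm{lip}:[0,\infty)\to[0,\infty)$ is a *bounded M-estimator* if:

1. $\mathrm{lip}(0)=0$, and $\mathrm{lip}$ has a finite positive limit at infinity, which we normalize to $1$;
2. it is log-Lipschitz: for some $\lambda>0$, $\mathrm{lip}(ct)\le c^\lambda\,\mathrm{lip}(t)$ for all $c\ge1$ and $t\ge0$;
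3. some positive power of $\mathrm{lip}$ is piecewise rational, with finitely many pieces.

Examples are $\min\{t,T\}^p$ for any $p>0$, Tukey's biweight $1-\max\{0,1-t^2\}^3$, and the Geman–McClure loss $t^2/(1+t^2)$.

We use three known facts. For the first, choose a basis whose determinant is at least half the supremum in absolute value, and apply Cramer's rule.

**Fact 5.3 (Barycentric spanner; Awerbuch and Kleinberg, 2008).** *Every bounded set $S$ in a finite-dimensional space contains a basis of its span in which all points of $S$ have coordinates in $[-2,2]$.*

**Fact 5.4 (Partial coloring; Lovett and Meka, 2015).** *Let $v_1,\dots,v_s\in\mathbb R^m$ be unit vectors, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then some $\chi\in[-1,1]^m$ has at least $m/2$ entries in $\{-1,1\}$ and satisfies $|\chi^Tv_j|\le c_j$ for all $j$.*

They obtain entries arbitrarily close to $\pm1$, and this form follows by compactness.

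**Fact 5.5 (Packing; Haussler, 1995; see Matoušek, 1999, Lemma 5.14, and Mustafa, 2016).** *Suppose that a family of measurable sets in a probability space $(\Omega,\mu)$ has $O(s^D)$ distinct traces on every $s$ points. For $\delta\in(0,1]$, any subfamily whose pairwise symmetric differences have measure above $\delta$ has $O(\delta^{-D})$ members.*

Call functions $g_1,\dots,g_m$ on a set $X\subseteq\mathbb S^{d-1}$ *tame* if, for each $i$ and each real $\tau$, the truth of $g_i(x)>\tau$ is determined by the signs at $x$ of $O(1)$ polynomials of degree $O(1)$. The next corollary is the only place where our upper bounds use the constraint.

**Corollary 5.6.** *Let $g_1,\dots,g_m$ be tame, let $\mu$ be a probability measure on $[m]\times\mathbb R$, and let $\delta\in(0,1]$. Then $X$ is a union of $O(\delta^{-D})$ sets such that any $x,x'$ in the same set satisfy*
$$\mu\big\{(i,\tau):\min\{g_i(x),g_i(x')\}\le\tau<\max\{g_i(x),g_i(x')\}\big\}\le\delta .$$

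*Proof.* All of the sphere but one point is parametrized by
$$x(z)=\frac{(2z,\ \|z\|^2-1)}{1+\|z\|^2},\qquad z\in\mathbb R^D. \tag{3}$$
After clearing denominators, polynomials of bounded degree in $x$ become polynomials of bounded degree in $z$. Any $O(s)$ of these have $O(s^D)$ sign vectors (Warren, 1968; Pollack and Roy, 1993). Hence Fact 5.5 applies to the sets $\{(i,\tau):g_i(x)>\tau\}$, for $x\in X$. Take the balls of radius $\delta/2$ around a maximal $\delta/2$-separated subfamily. ∎

## 6 Coresets on the Sphere

We reduce both problems to the additive approximation of a weighted sum of bounded functions. The property we need is that the queries split into few cells, on each of which the vector of function values is close to a subspace of constant dimension.

**Definition 6.1 (Regular family).** Let $\gamma>0$. Functions $h_1,\dots,h_n:X\to[0,1]$ are *$\gamma$-regular*, with constants $C,\beta>0$, if every non-empty $I\subseteq[n]$ admits a pseudo-metric $\rho$ on $X$ with the following properties.

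- **(R1)** For $\delta\in(0,1]$, $X$ is a union of at most $C\delta^{-D}$ sets of diameter at most $\delta^\beta$.
- **(R2)** For $\delta>0$ and every $Z\subseteq X$ of diameter at most $\delta^\beta$, some subspace of $\mathbb R^I$ of dimension at most $C$ is within distance $C\sqrt{|I|}\,\delta^\gamma$ of $(h_i(x))_{i\in I}$ for all $x\in Z$.

Hidden constants in the next two lemmas also depend on $C,\beta,\gamma$. The first lemma says that a regular family has a partial coloring of low discrepancy.

**Lemma 6.2.** *Let $h_1,\dots,h_n$ be $\gamma$-regular, let $m=|I|$ exceed a sufficiently large constant, and let $w\in(0,1]^I$. Then some $\chi\in[-1,1]^I$ has at least $m/4$ entries equal to $-1$ and satisfies*
$$\sum_{i\in I}\chi_iw_i=0,\qquad \sup_{x\in X}\Big|\sum_{i\in I}\chi_iw_ih_i(x)\Big|=O(m^{1/2-\gamma/D}).$$

*Proof.* See Appendix A.1. ∎

Repeating this step removes almost all the functions.

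**Lemma 6.3.** *Let $h_1,\dots,h_n$ be $\gamma$-regular, let $w\in(0,\infty)^n$ have sum $W$, and let $\varepsilon\in(0,1)$. Then some $w'\in[0,\infty)^n$ with $O(\varepsilon^{-2D/(D+2\gamma)})$ non-zero entries satisfies $|\sum_i(w'_i-w_i)h_i(x)|\le\varepsilon W$ on $X$.*

*Proof.* Suppose that $s$ weights are currently positive. Let $I$ index the $m=\lfloor s/2\rfloor$ smallest of them, each of which is at most $W/m$. Apply Lemma 6.2 to the weights $mw_i/W$, and replace $w_i$ by $(1+\chi_i)w_i$ for $i\in I$.

The total weight remains $W$, and at most $0.9s$ weights remain positive. The weighted sum changes by $O(Ws^{-1/2-\gamma/D})$ at every $x$. Repeat while $s>s^*$. The errors are dominated by a geometric series with sum $O(W(s^*)^{-1/2-\gamma/D})$. Take $s^*$ to be a large constant times $\varepsilon^{-2D/(D+2\gamma)}$. ∎

### 6.1 Constrained $\ell_p$ regression

A multiplicative guarantee requires a change of basis that depends on the data. It may distort the sphere arbitrarily, but it preserves tameness.

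The intuition for the exponent is as follows. On a cell of diameter $\delta$, about a $\delta$ fraction of the normalized residuals come near zero. Each of these has loss $O(\delta^p)$, and the losses of the others are nearly polynomials. This suggests $\gamma=p+\frac12$. The proof must also allow many hyperplanes to pass close to the same cell.

**Lemma 6.4.** *Let $Y:\mathbb R^d\to\mathbb R^k$ be affine, where $k\le d+1$. On $X=\{x\in\mathbb S^{d-1}:Y(x)\ne0\}$ put $y(x)=Y(x)/\|Y(x)\|$. For $p>0$ and any unit vectors $v_1,\dots,v_n\in\mathbb R^k$, the functions $h_i(x)=|v_i^Ty(x)|^p$ are $(p+\frac12)$-regular, with constants depending only on $d$ and $p$.*

*Proof.* See Appendix A.2. ∎

**Theorem 6.5.** *For $\mathrm{lip}(t)=t^p$ with $p>0$, every input has an $\varepsilon$-coreset of size $O(N_p)$.*

*Proof.* See Appendix A.3. ∎

### 6.2 M-estimators

A bounded loss is not homogeneous, so no single change of basis normalizes all rows. We peel the rows into groups of geometrically growing size. In each group we divide all losses by the largest loss among $d+1$ designated rows. This divisor is a function of $x$ of constant complexity, so it adds no degree of freedom. The error of each group is charged to the cost of the preceding group, so we need not divide $\varepsilon$ by the number of groups.

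**Theorem 6.6.** *For a bounded M-estimator, every input of $n$ rows has an $\varepsilon$-coreset of size $O(N_0\log(1+n/N_0))$.*

*Proof.* See Appendix A.4. ∎

## 7 Lower Bounds

In this section the loss is either $t^p$, with $p>0$ not an even integer, or a bounded M-estimator. In the second case we set $p=0$. We assume $\varepsilon\le1/2$.

We start in flat space. Write $v\in\mathbb R^D$ as $(v',v_D)$, where $v'$ is absent if $D=1$. For an integer $M\ge1$, a constant $K\ge1$ and $\alpha\in[M]^D$, define
$$\ell_\alpha(v)=v_D+\sum_{k<D}\alpha_kv_k+K\alpha_D,\qquad B(v)=1+\|v'\|+\frac{|v_D|}{M}.$$
Thus $|\ell_\alpha(v)|=O(MB(v))$. The following lemma limits the cancellation among the $M^D$ functions $\Lambda(\ell_\alpha(v))$ and the constants.

**Lemma 7.1.** *There is a constant $K$ such that, for all $M\ge1$, $c\in\mathbb R^{[M]^D}$ and $c_0\in\mathbb R$,*
$$\sup_{v\in\mathbb R^D}\frac{\big|c_0+\sum_\alpha c_\alpha\Lambda(\ell_\alpha(v))\big|}{B(v)^p}=\Omega\Big(\frac{\|c\|}{\sqrt M}\Big).$$

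*Proof.* See Appendix B.1. ∎

We next place any number of copies of this family on one sphere. Under stereographic projection, *every* hyperplane of $\mathbb R^D$ comes from a hyperplane of $\mathbb R^d$ through the pole. An entire copy of the family therefore costs nothing at the pole, and the next copy can be placed nearby. At the queries of one copy, the copies nearer to the pole contribute a constant, and the farther ones contribute nothing.

**Lemma 7.2.** *Let $\mathrm{lip}$ be a bounded M-estimator, let $Q\subset\mathbb R^D$ be finite, and let $L\ge1$ and $\eta>0$. There are rows $r_{j,\alpha}$ and unit vectors $x_{k,v}$, for $j,k\in[L]$, $\alpha\in[M]^D$ and $v\in Q$, such that $\Lambda(r_{j,\alpha}(x_{k,v}))$ is within $\eta$ of*
$$\begin{cases}1&\text{if }j<k,\\ \Lambda(\ell_\alpha(v))&\text{if }j=k,\\ 0&\text{if }j>k.\end{cases} \tag{4}$$

*Proof.* See Appendix B.2. ∎

If the rows of the $k$th copy are repeated $2^{k-1}$ times, a coreset must approximate each copy separately. The following definition makes this precise.

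**Definition 7.3 (Rigid input).** Given $\varepsilon$, an input is *$(L,m)$-rigid* if it has disjoint non-empty classes of rows $C_{k,\alpha}$, with $m$ classes for each $k\in[L]$, such that the following holds. Whenever $u\in[0,\infty)^n$ and $u'\in[0,1]^n$ satisfy
$$|\mathrm{cost}_u-\mathrm{cost}_{u'}|\le2\varepsilon\,\mathrm{cost}\quad\text{on }\mathbb S^{d-1}, \tag{5}$$
the averages $c_{k,\alpha}$ of $u_i-u_i'$ over $i\in C_{k,\alpha}$ satisfy $\sum_\alpha c_{k,\alpha}^2<m/4$ for every $k$.

**Theorem 7.4.** *There is a constant $c_*\in(0,1]$ such that the following holds whenever $m=M^D\le c_*N_p$.*

1. *For the loss $t^p$, there is a $(1,m)$-rigid input of $m$ rows.*
2. *For a bounded M-estimator and every $L\ge1$, there is an $(L,m)$-rigid input of $m(2^L-1)$ rows.*

*Proof.* See Appendix B.3. ∎

**Corollary 7.5.** *The lower bounds of Theorems 4.1 and 4.2 hold. They also bound the worst-case number of bits in any encoding of the input from which $\mathrm{cost}(x)$ can be recovered up to a factor of $1\pm\varepsilon$ for all unit $x$.*

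*Proof.* Choose $\varepsilon_0\le1/2$ so that $c_*N_p\ge1$. Let $M$ be the largest integer with $m=M^D\le\min\{n,c_*N_p\}$, so that $m=\Theta(\min\{n,N_p\})$. Take $L=1$ for powers and $L=\lfloor\log_2(1+n/m)\rfloor$ for M-estimators. In both cases $Lm$ has the claimed order. Pad the input of Theorem 7.4 with zero rows.

Let $u$ be an $\varepsilon$-coreset and put $u'=(1,\dots,1)$. A class on which $u$ vanishes has $c_{k,\alpha}=-1$. By rigidity, $u$ meets more than $3Lm/4$ classes.

For encodings, the Gilbert–Varshamov bound gives a code in $\{0,1\}^m$ with $2^{\Omega(m)}$ words and pairwise distances at least $m/4$. Choose one word for each $k$, keep the classes that it selects, and replace all other rows by zero rows. If two of these $2^{\Omega(Lm)}$ inputs had the same encoding, their indicator vectors would satisfy (5). This contradicts rigidity. ∎

Theorems 4.1 and 4.2 follow from Theorems 6.5 and 6.6 and Corollary 7.5.

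## 8 Conclusion and Open Problems

We found the optimal coreset size, with no logarithmic gap, for constrained regression with powers and with bounded M-estimators in every constant dimension. Open problems include:

1. the optimal size when the $k$ largest residuals are discarded;
2. unbounded losses that are not powers, such as Huber's;
3. the optimal size for (2) when entries have $O(\log n)$ bits, since Lemma 7.2 uses rows of very different norms;
4. maintaining coresets of optimal size in one pass, with memory of the same order.

## References

- Alexander, R. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 1990.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.
- Bourgain, J., Lindenstrauss, J. and Milman, V. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.
- Clarkson, K. L., Wang, R. and Woodruff, D. P. Dimensionality reduction for Tukey regression. *ICML*, 2019. arXiv:1905.05376.
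- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.
- Jambulapati, A., Lee, J. R., Liu, Y. P. and Sidford, A. Sparsifying generalized linear models. *STOC*, 2024. arXiv:2311.18145.
- Jubran, I., Cohn, D. and Feldman, D. Provable approximations for constrained $\ell_p$ regression. arXiv:1902.10407, 2019.
- Li, Y. Optimal embeddings of constant-dimensional subspaces of $L^p$ into $\ell_p^N$. arXiv:2607.11747, 2026.
- Li, Y., Lin, H. and Woodruff, D. P. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023. arXiv:2211.07132.
- Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.
- Matoušek, J. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13, 1995.
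- Matoušek, J. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.
- Matoušek, J. *Geometric Discrepancy*. Springer, 1999.
- Musco, C., Musco, C., Woodruff, D. P. and Yasuda, T. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022. arXiv:2111.04888.
- Mustafa, N. H. A simple proof of the shallow packing lemma. *Discrete Comput. Geom.* 55, 2016.
- Pollack, R. and Roy, M.-F. On the number of cells defined by a set of polynomials. *Mathematika* 40, 1993.
- Siegel, J. W. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- Varadarajan, K. and Xiao, X. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

## Appendix A: Coresets on the Sphere

### A.1 Proof of Lemma 6.2

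Put $f(x)=(w_ih_i(x))_{i\in I}$. Multiplication by $\mathrm{diag}(w)$ is a linear contraction, so (R2) also holds for $f$.

Let $C_1$ be a large constant and assume $m\ge C_1$. Put $\delta_j=2^{-j}(C_1/m)^{1/D}$, and choose $J$ with $\sqrt m\,\delta_J^\gamma\le\delta_0^\gamma$. By (R1), for $0\le j\le J$ there are a set $X_j\subseteq X$ and a map $\pi_j:X\to X_j$ with
$$|X_j|\le C2^{jD}m/C_1,\qquad \rho(x,\pi_j(x))\le\delta_j^\beta .$$

For $x\in X$, define $x_J=\pi_J(x)$ and $x_j=\pi_j(x_{j+1})$. For $z\in X_j$, the set $\{x:x_j=z\}$ has diameter at most $2\sum_{l\ge j}\delta_l^\beta=O(\delta_j^\beta)$. Let $V_j(z)$ be the subspace that (R2) assigns to this set. Let $f_j(x)$ be the orthogonal projection of $f(x)$ onto $V_j(x_j)$. Then
$$\|f(x)-f_j(x)\|=O(\sqrt m\,\delta_j^\gamma).$$
For $j\ge1$, the increment $f_j(x)-f_{j-1}(x)$ thus has norm $O(\sqrt m\,\delta_j^\gamma)$. It lies in
$$V_j'(x_j):=V_j(x_j)+V_{j-1}(\pi_{j-1}(x_j)),$$
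which has dimension at most $2C$ and depends only on $x_j$.

Apply Fact 5.4 with the following vectors and thresholds:

- $w/\|w\|$ and an orthonormal basis of every $V_0(z)$, with threshold $0$;
- an orthonormal basis of every $V'_j(z)$, for $j\ge1$, with threshold $4\sqrt{j(D+1)}$.

For large $C_1$ its hypothesis holds, because
$$1+\frac{2C^2m}{C_1}\sum_{j\ge0}2^{jD}e^{-j(D+1)}\le1+\frac{4C^2m}{C_1}\le\frac m{16}.$$
The resulting $\chi$ is orthogonal to $w$ and to every $f_0(x)$, and $\|\chi\|\le\sqrt m$. Hence
$$|\chi^Tf(x)|\le\sum_{j=1}^JO\big(\sqrt{jm}\,\delta_j^\gamma\big)+O(m\delta_J^\gamma)=O(\sqrt m\,\delta_0^\gamma)=O(m^{1/2-\gamma/D}).$$
One of $\chi$ and $-\chi$ has at least $m/4$ entries equal to $-1$. ∎

### A.2 Proof of Lemma 6.4

Fix an integer $q\ge p+1$. Put $\theta=p/q\in(0,1)$, $\varphi(t)=\mathrm{sign}(t)|t|^\theta$ and $g_i(x)=v_i^Ty(x)$. For $|I|=m$, define
$$\rho(x,x')=\Big(\frac1m\sum_{i\in I}\big|\varphi(g_i(x))-\varphi(g_i(x'))\big|^{2q}\Big)^{1/(2q)},\qquad \beta=\frac{2p+1}{2q}.$$

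**Property (R1).** Let $\nu$ be the probability measure on $\mathbb R$ with density proportional to $\min\{|s|^{\theta-1},s^{-2}\}$. We claim that
$$|\varphi(s)-\varphi(s')|^{2q}=O\big(\nu([s,s'])\big)\qquad\text{whenever }0\le s'-s\le1. \tag{6}$$
If $|s|\le2$, the left side is at most a constant times $\varphi(s')-\varphi(s)=\theta\int_s^{s'}|t|^{\theta-1}dt$. If $|s|>2$, the mean value theorem bounds it by
$$O\big((s'-s)^{2q}|s|^{2(p-q)}\big)=O\big((s'-s)s^{-2}\big).$$
Both cases give (6).

Let $\nu_\delta$ be the image of $\nu$ under multiplication by $\delta$. The functions $g_i$, together with the $k$ coordinates of $y$, are tame. Indeed, $v^Ty(x)>\tau$ is decided by the signs of $v^TY(x)$ and $(v^TY(x))^2-\tau^2\|Y(x)\|^2$.

Let $\mu$ be the equal mixture of two distributions. The first picks a uniform $i\in I$ and a threshold from $\nu_\delta$. The second picks a uniform coordinate of $y$ and a uniform threshold in $[-1,1]$. Corollary 5.6, with parameter $\delta/(4k)$, gives $O(\delta^{-D})$ sets. For $x,x'$ in the same set:

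- $\|y(x)-y(x')\|_1\le\delta$, and so $|g_i(x)-g_i(x')|\le\delta$ for all $i$;
- the interval between $g_i(x)$ and $g_i(x')$ has $\nu_\delta$-measure at most $\delta$ on average over $i\in I$.

Apply (6) to $g_i(x)/\delta$ and $g_i(x')/\delta$. Since $\varphi(\delta s)=\delta^\theta\varphi(s)$ and $2q\theta=2p$, we obtain $\rho(x,x')^{2q}=O(\delta^{2p+1})$. Dividing $\delta$ by a constant gives (R1).

**Property (R2).** Let $Z$ have diameter at most $\delta^\beta$, and fix $x_0\in Z$. Put
$$t_i=g_i(x_0),\qquad \Delta_i=\sup_{x\in Z}|g_i(x)-t_i|,\qquad e(t,\Delta)=\Delta(|t|+\Delta)^{\theta-1},$$
with $e(0,0)=0$. The function $e$ increases with $\Delta$, and $e(t,c\Delta)\le c\,e(t,\Delta)$ for $c\ge1$. Integrating $\varphi'$ shows that
$$\theta\,e(t,|t'-t|)\le|\varphi(t')-\varphi(t)|.$$

Apply Fact 5.3 to $\{y(x)-y(x_0):x\in Z\}$. It gives points $x_1,\dots,x_k\in Z$, repeated if necessary, such that $\Delta_i\le2k\max_l|g_i(x_l)-t_i|$ for every $i$. Therefore
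$$\sum_{i\in I}e(t_i,\Delta_i)^{2q}=O\Big(m\sum_l\rho(x_l,x_0)^{2q}\Big)=O(m\delta^{2p+1}). \tag{7}$$

If $|t_i|>2\Delta_i$, let $P_i$ be the Taylor polynomial of $|t|^p$ at $t_i$ of degree $q-1$. Otherwise let $P_i=0$. In both cases,
$$\big||t|^p-P_i(t)\big|=O\big(e(t_i,\Delta_i)^q\big)\qquad\text{for }|t-t_i|\le\Delta_i.$$
In the first case this is the Taylor remainder $O(\Delta_i^q|t_i|^{p-q})$. In the second it follows from $|t|\le|t_i|+\Delta_i\le3\Delta_i$.

By (7), for $x\in Z$ the vector $(P_i(v_i^Ty(x)))_{i\in I}$ is within $O(\sqrt m\,\delta^{p+1/2})$ of $(h_i(x))_{i\in I}$. It is a vector-valued polynomial of degree below $q$ in $y(x)\in\mathbb R^k$. Hence it lies in the span of its $O(1)$ coefficient vectors. ∎

### A.3 Proof of Theorem 6.5

Discard the rows with $(a_i,b_i)=0$; if none remain, there is nothing to prove. Apply Fact 5.3 to the set of vectors $z$ in the column space of $(A\mid b)$ with $\sum_i|z_i|^p\le1$. Let the resulting basis form the columns of $U\in\mathbb R^{n\times k}$, where $k\le d+1$. The rows $U_i$ of this matrix are non-zero.

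By homogeneity, $\|Uy\|_p\ge\|y\|_\infty/2$ for all $y\in\mathbb R^k$. The weights $w_i=\|U_i\|^p$ have sum
$$W\le k^{p/2}\sum_{i,l}|U_{il}|^p\le k^{1+p/2}.$$
Write $Ax-b=UY(x)$ with $Y$ affine. The two bounds give
$$W\|Y(x)\|^p=O(\mathrm{cost}(x)).$$

If $Y(x)=0$, all residuals vanish. Otherwise $|r_i(x)|^p=\|Y(x)\|^pw_ih_i(x)$, where $h_i$ is as in Lemma 6.4 with $v_i=U_i/\|U_i\|$.

Apply Lemma 6.3 with $\gamma=p+\frac12$, for which $2D/(D+2\gamma)=2(d-1)/(d+2p)$. The weights $u_i=w_i'/w_i$ have $O(N_p)$ non-zero entries, and
$$|\mathrm{cost}_u(x)-\mathrm{cost}(x)|\le\varepsilon W\|Y(x)\|^p=O(\varepsilon\,\mathrm{cost}(x)).$$
Divide $\varepsilon$ by a constant. ∎

### A.4 Proof of Theorem 6.6

If $n\le N_0$, keep all rows. Assume $n>N_0$.

**Groups.** Split the rows into blocks $B_1,B_2,\dots$ of $d+1$ rows each, where the last block may be smaller. Choose $B_t$ to contain the basis that Fact 5.3 gives for the vectors $(a_i,b_i)$ outside the earlier blocks. Put
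$$F_t(x)=\max_{l\in B_t}\Lambda(r_l(x)),\qquad \Gamma=(2d+2)^\lambda .$$
A row $i$ in $B_t$ or in a later block has $|r_i(x)|\le(2d+2)\max_{l\in B_t}|r_l(x)|$. By monotonicity and the log-Lipschitz property,
$$\Lambda(r_i(x))\le\Gamma F_t(x). \tag{8}$$

Let $G_j$ be the union of the blocks with $2^j\le t<2^{j+1}$. We consider only non-empty groups. For $j\ge1$, (8) shows that each of the $2^{j-1}$ blocks of $G_{j-1}$ contributes at least $F_{2^j}(x)/\Gamma$ to the cost. Since $|G_j|\le(d+1)2^j$,
$$\sum_{j\ge1}|G_j|\,F_{2^j}(x)\le2(d+1)\Gamma\,\mathrm{cost}(x). \tag{9}$$

**Each group is $\frac12$-regular.** Fix $j$. Where $F_{2^j}(x)=0$, all losses in $G_j$ vanish. On the rest of the sphere, put
$$h_i(x)=\frac{\Lambda(r_i(x))}{\Gamma F_{2^j}(x)}\in[0,1],\qquad i\in G_j .$$
For $\tau<0$, the inequality $h_i(x)>\tau$ always holds. For $\tau\ge0$, it says that $\Lambda(r_i(x))>\tau\Gamma\Lambda(r_l(x))$ for all $l\in B_{2^j}$. Raise both sides to the power given by Definition 5.2(3). This yields $O(1)$ comparisons of piecewise rational functions of bounded complexity, so the $h_i$ are tame.

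For $I\subseteq G_j$, put $\rho(x,x')=|I|^{-1}\sum_{i\in I}|h_i(x)-h_i(x')|$. Corollary 5.6, with $\mu$ uniform on $I\times[0,1]$, gives (R1) with $\beta=1$. All values lie in $[0,1]$, so if $\rho(x,x')\le\delta$, the two value vectors are within Euclidean distance $\sqrt{|I|\delta}$. The span of one value vector therefore gives (R2) with $\gamma=\frac12$.

**The coreset.** Keep all groups with $2^j\le N_0$. They include $G_0$ and have $O(N_0)$ rows in total. At most $1+\log_2(n/N_0)$ other groups exist. Apply Lemma 6.3 to each of them with unit weights. This leaves $O(N_0)$ rows of $G_j$ and changes its cost by at most $\varepsilon\Gamma|G_j|F_{2^j}(x)$.

By (9), the total error is $O(\varepsilon\,\mathrm{cost}(x))$. Divide $\varepsilon$ by a constant. ∎

## Appendix B: Lower Bounds

### B.1 Proof of Lemma 7.1

**A test function.** The function $\Lambda$ is continuous, has polynomial growth, and is not a polynomial. Its Fourier transform, as a tempered distribution, is therefore not supported in $\{0\}$. So there is a Schwartz function $g$ with $\int\Lambda g\neq0$ whose Fourier transform has compact support avoiding $0$. Taking its real or imaginary part and scaling, we may assume that $g$ is real and $\int\Lambda g=1$. Choose $\xi_0>0$ such that $\hat g$ vanishes on $[-\xi_0,\xi_0]$. In particular $\int g=0$.

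Put $\kappa(s)=\int\Lambda(t+s)g(t)\,dt$, so that $\kappa(0)=1$. We claim that
$$|\kappa(s)|=O\big((1+|s|)^{-2}\big). \tag{10}$$
For large $|t|$, the function $\Lambda$ is smooth and one of its derivatives $\Lambda^{(k)}$ is $O(t^{-2})$. For $|t|^p$, take any integer $k\ge p+2$. For a bounded M-estimator, take $k=1$, since the loss is eventually a power of a rational function that tends to $1$.

A smooth cutoff gives $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0$ has compact support and $\Lambda_1$ is smooth with $\Lambda_1^{(k)}(t)=O((1+|t|)^{-2})$. The contribution of $\Lambda_0$ to $\kappa$ decays faster than any power. Since $\hat g$ vanishes near $0$, we have $g=G^{(k)}$ for a Schwartz function $G$. Integrating by parts, the contribution of $\Lambda_1$ is $\pm\int\Lambda_1^{(k)}(t+s)G(t)\,dt$. This proves (10).

Fix $K\ge1$ so large that $\sum_{j\in\mathbb Z\setminus\{0\}}|\kappa(Kj)|\le\frac12$.

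**Orthogonality.** Let $\omega$ be a Schwartz probability density on $\mathbb R^{D-1}$ whose Fourier transform is supported in the open ball of radius $\xi_0$. One example is the normalized square of a real Schwartz function with sufficiently small Fourier support. Put $d\mu=\omega(v')\,dv'\,dv_D$. For $D=1$, this is Lebesgue measure.

Let $\alpha,\bar\alpha\in[M]^D$ and write $\bar\alpha-\alpha=(e,j)\in\mathbb Z^{D-1}\times\mathbb Z$. Integrating first over $v_D$,
$$\int\Lambda(\ell_{\bar\alpha})\,g(\ell_\alpha)\,d\mu=\int\kappa(e^Tv'+Kj)\,\omega(v')\,dv'=\begin{cases}\kappa(Kj)&\text{if }e=0,\\0&\text{if }e\ne0.\end{cases} \tag{11}$$
For the second case, note that $\kappa$ is integrable and that $\hat\kappa$ has compact support in $\{|\xi|\ge\xi_0\}$. By Fourier inversion, the middle integral equals $\frac1{2\pi}\int\hat\kappa(\xi)\exp(i\xi Kj)\,\hat\omega(-\xi e)\,d\xi$. The integrand vanishes because $\|e\|\ge1$.

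Put $E=c_0+\sum_\alpha c_\alpha\Lambda(\ell_\alpha)$ and $\Psi=\sum_\alpha c_\alpha g(\ell_\alpha)$. Since $\int g=0$, the constant $c_0$ does not contribute to $\int E\Psi\,d\mu$. By (11),
$$\int E\Psi\,d\mu\ge\Big(1-\sum_{j\ne0}|\kappa(Kj)|\Big)\|c\|^2\ge\tfrac12\|c\|^2. \tag{12}$$
Identity (11) also holds with $g$ in place of $\Lambda$, and with the Schwartz function $\int g(t+s)g(t)\,dt$ in place of $\kappa(s)$. Hence
$$\int\Psi^2\,d\mu=O(\|c\|^2). \tag{13}$$

**Passing to a supremum.** Fix $v'$ and put $R=2(\sqrt D+K)M(1+\|v'\|)$. Then $|\ell_\alpha(v)-v_D|\le R/2$ for every $\alpha$.

For $|v_D|\le R$ we have $B(v)=O(1+\|v'\|)$. By Cauchy–Schwarz,
$$\int_{|v_D|\le R}B^p|\Psi|\,dv_D=O\Big(\sqrt M\,(1+\|v'\|)^{p+1/2}\Big(\int\Psi^2dv_D\Big)^{1/2}\Big).$$
For $|v_D|>R$ we have $B(v)\le2|v_D|$ and $|g(\ell_\alpha(v))|=O(|v_D|^{-p-D-1})$. This range contributes $O(\|c\|_1R^{-D})$, which is $O(\|c\|)$ because $\|c\|_1\le M^{D/2}\|c\|$.

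Now integrate against $\omega(v')\,dv'$. All moments of $\omega$ are finite, so Cauchy–Schwarz and (13) give
$$\int B^p|\Psi|\,d\mu=O(\sqrt M\,\|c\|).$$
Together with (12), this yields $\frac12\|c\|^2\le\sup(|E|/B^p)\cdot O(\sqrt M\,\|c\|)$. ∎

### B.2 Proof of Lemma 7.2

At the point $x=x(z)$ of (3),
$$\frac{z}{1+\|z\|^2}=\frac{(x_1,\dots,x_D)}2,\qquad \frac1{1+\|z\|^2}=\frac{1-x_d}2 .$$
So for every affine function $\ell$ on $\mathbb R^D$, the quotient $\ell(z)/(1+\|z\|^2)$ is the residual of some row at $x(z)$.

For parameters $t_k,s_k>0$, put $z_k=(0,\dots,0,t_k)\in\mathbb R^D$. Define the rows and queries of level $k$ by
$$r_{k,\alpha}(x(z))=\frac{1+t_k^2}{1+\|z\|^2}\;\ell_\alpha\Big(\frac{z-z_k}{s_k}\Big),\qquad x_{k,v}=x(z_k+s_kv).$$
We choose the parameters in the order $k=L,L-1,\dots,1$. Suppose that all levels $j>k$ are fixed. Take $t_k$ so large that both of the following hold.

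- $\Lambda(r_{j,\alpha}(x(z_k)))<\eta$ for all $j>k$ and all $\alpha$. This is possible because $r_{j,\alpha}(x(z))\to0$ as $\|z\|\to\infty$.
- The linear part of each $\ell_\alpha$ is non-zero at $z_j+s_jv-z_k$, for all $j>k$ and $v\in Q$. This is possible because the last coefficient of that linear part is $1$.

Keep $t_k$ fixed and let $s_k\to0$. For all $j>k$, $\alpha\in[M]^D$ and $v\in Q$,
$$r_{j,\alpha}(x_{k,v})\to r_{j,\alpha}(x(z_k)),\qquad r_{k,\alpha}(x_{k,v})\to\ell_\alpha(v),\qquad |r_{k,\alpha}(x_{j,v})|\to\infty .$$
The function $\Lambda$ is continuous and tends to $1$ at infinity, and only finitely many conditions are involved. A small enough $s_k$ therefore gives (4) for every pair of levels whose smaller member is $k$. ∎

### B.3 Proof of Theorem 7.4

Let $u,u'$ satisfy (5). In both cases we prove that $c=(c_{k,\alpha})_\alpha$ satisfies, for every $k$,
$$\|c\|=O(\varepsilon mM^{p+1/2}). \tag{14}$$
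This suffices. Indeed, (14) gives $\|c\|^2/m=O(\varepsilon^2M^{d+2p})$. The assumption $M^D\le c_*N_p$ gives $\varepsilon^2M^{d+2p}\le c_*^{(d+2p)/D}$. Hence $\|c\|^2<m/4$ for small $c_*$.

**Powers.** Take $b=0$ and the rows $(\alpha_1,\dots,\alpha_{D-1},1,K\alpha_D)\in\mathbb R^d$, each as its own class. At $x=(v,1)/\|(v,1)\|$, the residuals are $\ell_\alpha(v)/\|(v,1)\|$. Cancelling the common factor in (5),
$$\Big|\sum_\alpha c_{1,\alpha}\Lambda(\ell_\alpha(v))\Big|\le2\varepsilon\sum_\alpha\Lambda(\ell_\alpha(v))=O\big(\varepsilon mM^pB(v)^p\big).$$
Lemma 7.1 gives (14).

**Bounded M-estimators.** The constant function and the functions $\Lambda(\ell_\alpha(v))$ span a finite-dimensional space of bounded functions. Its unit sphere in the supremum norm is compact. Hence there is a finite non-empty $Q\subset\mathbb R^D$ such that
$$\sup_{\mathbb R^D}|E|\le2\max_Q|E|\quad\text{for every }E\text{ in this space}. \tag{15}$$

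Put $n=m(2^L-1)$ and $\eta=\varepsilon/(6n)$. Apply Lemma 7.2 with $L+1$ levels. For $k\le L$, let $C_{k,\alpha}$ consist of $2^{k-1}$ copies of $r_{k,\alpha}$. From level $L+1$ we use only a query.

At $x_{L+1,v}$, every input row has loss in $[\frac12,1]$. By (5), $\frac12\sum_iu_i\le(1+2\varepsilon)n\le2n$. Therefore
$$\sum_i|u_i-u_i'|\le5n .$$

Fix $k\le L$, and put
$$c_0=\sum_{j<k}\sum_\alpha2^{j-k}c_{j,\alpha},\qquad E(v)=c_0+\sum_\alpha c_{k,\alpha}\Lambda(\ell_\alpha(v)).$$
Let $v\in Q$. By (4), the difference $\mathrm{cost}_u(x_{k,v})-\mathrm{cost}_{u'}(x_{k,v})$ is within $5n\eta$ of $2^{k-1}E(v)$. Also $\mathrm{cost}(x_{k,v})\le m2^k+n\eta$. Substituting in (5),
$$2^{k-1}|E(v)|\le2\varepsilon m2^k+6n\eta=2\varepsilon m2^k+\varepsilon .$$
Thus $|E|\le5\varepsilon m$ on $Q$, and by (15), $|E|\le10\varepsilon m$ everywhere. Lemma 7.1 with $p=0$ gives (14). ∎
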